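\documentclass[10pt]{scrartcl}
\usepackage[total={16.2cm, 24cm}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand*{\le}{\leqslant}
\renewcommand*{\ge}{\geqslant}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\reals}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof that Equal Shares Satisfies EJR \\ up to One Project for Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main proportionality guarantee for the Method of Equal Shares, due to Peters,
Pierczy\'nski, and Skowron: in participatory budgeting with non-negative costs and non-negative
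additive utilities, the rule satisfies Extended Justified Representation (EJR) up to one project.
We give a short, self-contained proof of this theorem in its strong form, where the extra project
comes from the group's own proposal. The proof stops the rule when a member of the group first
becomes unable to pay her share of a proposed project, and then adds two inequalities about this
voter. It needs no modified runs of the rule, no induction over rounds, and no intermediate axiom.
Stopping the rule in the same way also gives a one-paragraph proof of Skowron's recent theorem that
Equal Shares satisfies strong EJR+ up to one project.
\end{abstract}

\section{Introduction}

In Participatory Budgeting (PB), the residents of a city vote on which projects to fund from a common
budget. If the city just funds the most popular projects, then a single large group can decide how
all the money is spent. The Method of Equal Shares \citep{PS20,PPS21} avoids this by giving every
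voter an equal part of the budget and letting voters buy projects together. Several cities now use it.

The central formal argument for the rule concerns \emph{Extended Justified Representation} (EJR), an
axiom that \citet{ABC17} introduced for committee elections and \citet{PPS21} carried over to PB.
Suppose that a group $S$ can afford a set $T$ of projects with its part of the budget, and that every
member values each $c \in T$ at $\alpha(c)$ or more. EJR asks that some member get utility at least
$\sum_{c \in T} \alpha(c)$ from the outcome. EJR \emph{up to one project} is also met if adding one
project of $T$ to the outcome would take some member strictly above this target.

\medskip\noindent
\textbf{Theorem 1} \citep[Theorem~2]{PPS21}\textbf{.}
\emph{For non-negative costs and non-negative additive utilities, the Method of Equal Shares
satisfies EJR up to one project.}
\medskip

The intuition is that the members of $S$ never accept a worse deal than the one $T$ offers them. Two
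things complicate this. First, the projects in $T$ offer different deals, and each deal is available
only while the members have enough money left. Second, a voter who values a project highly may pay
more than an equal share of its cost. In this paper we show that a few lines suffice to handle both.

\subsubsection*{Earlier proofs: Auxiliary runs, or an auxiliary axiom}

\citet{PPS21} compare three runs of the rule: the real one, one in which $S$ may overspend on $T$,
and one on a smaller instance with altered utilities. They describe a voter's spending in the last two
runs by piecewise linear functions, and compare the slopes of these functions segment by segment.
\citet{BOS24} follow a similar strategy for a fractional version of the rule.

There are more direct arguments for the special case in which all supporters of a project have the
same utility for it. \citet[Theorems~3.5 and~A.1]{BFL23} treat this case by looking at the first round
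after which a member of $S$ cannot pay her share of an unselected project of $T$. Under the same
restriction, \citet{KRE25} give a proof for a variant of the rule.

The simplest proof of the general theorem that we know of is due to \citet[Theorems~2 and~3]{Sko26}.
It passes through a stronger axiom, strong EJR+ up to one project, which puts a hypothetical cap on
each payment for each project in the final outcome. Assuming that this axiom fails, an induction over
the rounds shows that all payments respect the caps, which leads to a contradiction. A separate chain
of estimates then derives EJR up to one project from the axiom. \citet{NT26} obtain another
strengthening of EJR up to one project, but with a different voting rule.

\subsubsection*{Our approach: Stop at the first shortfall}

We do not analyze the final outcome. We follow the real run only until some member of $S$ has less
than her share of some project $c^* \in T$ that is unselected at that moment. This voter has spent
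more than her share of $T \setminus \{c^*\}$, and until now all the deals in $T$ that were not yet
taken have remained available. One inequality then shows that she already has more utility than
$T \setminus \{c^*\}$ promises.

Both ingredients have precedents. Stopping at a first shortfall is the device used by \citet{BFL23} in
their special case. Our inequality~\eqref{eq:surplus} is the threshold argument behind the greedy
bound for the knapsack problem \citep{Dan57}, and it is a close relative of inequality~(7) of
\citet{Sko26}. Our contribution is the observation that, once this inequality is applied at the first
shortfall, nothing else is needed for general additive utilities. The price bounds that Skowron
establishes by induction hold at that moment simply because it is the first. The gain does not come
only from aiming at a weaker axiom: in Section~\ref{sec:plus} we remove the induction from the proof
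of his stronger theorem as well.

\section{Preliminaries}

An \emph{election} consists of the following:
\begin{itemize}
  \item a set $N$ of $n \ge 1$ \emph{voters}, a finite set $C$ of \emph{projects}, and a
  \emph{budget} $b \ge 0$;
  \item a \emph{cost} $\cost(c) \ge 0$ for each project $c \in C$;
  \item a \emph{utility} $u_i(c) \ge 0$ for each voter $i \in N$ and project $c \in C$.
\end{itemize}
We extend costs, utilities, payments, and other functions on projects additively to sets, so that
$f(X) = \sum_{c \in X} f(c)$. An \emph{outcome} is a set $W \subseteq C$ with $\cost(W) \le b$. The
election has \emph{approval utilities} if $u_i(c) \in \{0,1\}$ for all $i$ and $c$.

\section{The Method of Equal Shares}

\begin{definition}[Method of Equal Shares, \citealp{PPS21}]
Every voter $i$ has a balance $b_i$, initially $b/n$, and at first no project is selected. An
unselected project $c$ is \emph{$\rho$-affordable}, for $\rho \ge 0$, if
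\[
  \sum_{i \in N} \min\bigl(b_i,\ \rho\, u_i(c)\bigr) = \cost(c).
\]
In each round, the rule finds the least $\rho$ for which some unselected project is $\rho$-affordable,
and selects such a project $c$, breaking ties arbitrarily. Each voter $i$ pays
$p_i(c) = \min(b_i, \rho\, u_i(c))$ from her balance. When no unselected project is $\rho$-affordable
for any $\rho$, the rule stops and returns the set $W$ of selected projects.
\end{definition}

We write $\rho(c)$ for the value of $\rho$ in the round that selects $c$, and call it the \emph{price}
of $c$; it is a price per unit of utility. A \emph{moment} is the start of the run or the end of a
round. We need two facts about the rule.
\begin{itemize}
  \item[(P1)] For every selected project $c$ and every voter $i$, we have $p_i(c) \le \rho(c)\,u_i(c)$.
  \item[(P2)] If at some moment an unselected project $c$ and a number $\sigma \ge 0$ satisfy
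  $\sum_{i \in N} \min(b_i, \sigma u_i(c)) \ge \cost(c)$, then the rule continues, and the next price
  is at most $\sigma$.
\end{itemize}
The first is part of the definition. For the second, the sum is continuous in $\sigma$ and vanishes at
$0$, so $c$ is $\rho$-affordable for some $\rho \le \sigma$.

\subsection{Extended Justified Representation (EJR)}

\begin{definition}[EJR up to one project, \citealp{PPS21}]
Let $T \subseteq C$ and $\alpha\colon T \to \reals_{\ge 0}$. A non-empty group $S \subseteq N$ is
\emph{$(\alpha,T)$-cohesive} if $\cost(T) \le |S| \cdot b/n$ and $u_i(c) \ge \alpha(c)$ for all
$i \in S$ and $c \in T$. An outcome $W$ satisfies \emph{EJR up to one project} if, for all $T$ and
$\alpha$, every $(\alpha,T)$-cohesive group contains a voter $i$ with
\[
  u_i(W) \ge \alpha(T)
  \qquad\text{or}\qquad
  u_i(W \cup \{c^*\}) > \alpha(T) \ \text{ for some } c^* \in T.
\]
It satisfies \emph{EJR} if the first alternative can always be met.
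\end{definition}

This is the strong form of the axiom, from the October 2022 version of their paper: the extra project
lies in $T$, and the inequality is strict.

\begin{theorem}\label{thm:main}
For non-negative costs and non-negative additive utilities, every outcome $W$ of the Method of Equal
Shares satisfies EJR up to one project.
\end{theorem}

\begin{proof}
Let $S$ be $(\alpha,T)$-cohesive. We may drop from $T$ the projects with $\alpha(c) = 0$, and we may
assume $T \not\subseteq W$, since otherwise $u_i(W) \ge \alpha(T)$ for all $i \in S$. For $c \in T$, put
\[
  q(c) = \cost(c)/|S| \qquad\text{and}\qquad \sigma(c) = q(c)/\alpha(c).
\]
If $c \in T$ is unselected and every $j \in S$ has $b_j \ge q(c)$, then
$\min(b_j, \sigma(c)u_j(c)) \ge q(c)$ for all $j \in S$, so by (P2) the rule continues at a price of
at most $\sigma(c)$. Since the rule stops with $T \not\subseteq W$, there is a first moment at which
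$b_i < q(c^*)$ for some $i \in S$ and some unselected $c^* \in T$. Let $X \subseteq W$ be the set
selected by then, and let $T' = T \setminus \{c^*\}$. As $q(T) \le b/n$,
\begin{equation}\label{eq:spent}
  p_i(X) > b/n - q(c^*) \ge q(T').
\end{equation}
Let $\lambda = \min_{c \in T \setminus X} \sigma(c)$. Because we took the first such moment, every
$c \in X$ has $\rho(c) \le \lambda$, and also $\rho(c) \le \sigma(c)$ if $c \in T$. Hence, by (P1),
\begin{equation}\label{eq:surplus}
  \lambda u_i(X) - p_i(X)
  \ \ge\ \sum_{c \in X} \bigl(\lambda - \rho(c)\bigr) u_i(c)
  \ \ge\ \sum_{c \in T'} \bigl(\lambda - \sigma(c)\bigr) \alpha(c)
  \ =\ \lambda \alpha(T') - q(T').
\end{equation}
The middle step holds term by term. For $c \in X \cap T'$, use $\rho(c) \le \min(\lambda, \sigma(c))$
and $u_i(c) \ge \alpha(c)$; the other terms on the left are non-negative, and the other terms on the
right are non-positive.

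Adding \eqref{eq:spent} and \eqref{eq:surplus} gives $\lambda u_i(X) > \lambda \alpha(T')$, and so
$u_i(X) > \alpha(T')$ because $\lambda \ge 0$. Finally, as $c^* \notin X$, we get
$u_i(W \cup \{c^*\}) \ge u_i(X) + u_i(c^*) > \alpha(T)$.
\end{proof}

Intuitively, if a unit of utility is worth $\lambda$ dollars, then \eqref{eq:surplus} says that the
voter's surplus from her purchases is at least the surplus that $T'$ promises her. By
\eqref{eq:spent} she has also spent more, so she must have received more utility.

As \citet{PPS21} observed, the extra project is not needed for approval utilities.

\begin{corollary}
For non-negative costs and approval utilities, every outcome $W$ of the Method of Equal Shares
satisfies EJR.
\end{corollary}

\begin{proof}
Let $S$ be $(\alpha,T)$-cohesive. After dropping the projects with $\alpha(c) = 0$, every member of
$S$ approves all of $T$, so we may raise $\alpha$ to $1$ on $T$. By Theorem~\ref{thm:main}, some
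$i \in S$ has $u_i(W) + 1 > |T|$. Since $u_i(W)$ is an integer, $u_i(W) \ge |T|$.
\end{proof}

The next example shows why it matters where we stop.

\begin{example}[The first shortfall]
There are two voters, the budget is $b = 24$, and the projects are as follows.
\begin{center}
\begin{tabular}{lccc}
  \toprule
  & $\cost$ & $u_1$ & $u_2$ \\
  \midrule
  $c_1$ & 10 & 6 & 4 \\
  $c_2$ & 14 & 5 & 5 \\
  $c_3$ & 3 & 2 & 0 \\
  \bottomrule
\end{tabular}
\end{center}
Take $S = N$ and $T = \{c_1, c_2\}$, with $\alpha(c_1) = 4$ and $\alpha(c_2) = 5$. The shares are
$q(c_1) = 5$ and $q(c_2) = 7$. The rule first selects $c_1$ at price $1$, and voter~1 pays $6$, which
is more than her share. She is left with $6 < q(c_2)$, so we stop with $X = \{c_1\}$, $c^* = c_2$, and
$\lambda = 7/5$. Indeed $u_1(X) = 6 > 4 = \alpha(T')$.

After this moment the price bound fails. Project $c_2$ now needs price $8/5$, so the rule selects
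$c_3$ at price $3/2 > \lambda$, and then terminates. The voters end with utilities $8$ and $4$, both
below $\alpha(T) = 9$, so the extra project is really needed here. \qed
\end{example}

\subsection{Strong EJR+ up to One Project}\label{sec:plus}

Skowron's axiom splits costs within $S$ in proportion to utilities. For a group $S$ and a project $d$,
let $\sigma_S(d) = \cost(d)/\sum_{j \in S} u_j(d)$, with $\sigma_S(d) = \infty$ if the denominator
is $0$.

\begin{definition}[Strong EJR+ up to one project, \citealp{Sko26}]
An outcome $W$ satisfies \emph{strong EJR+ up to one project} if for every $c \notin W$ and every
$S \subseteq N$ with $\sigma_S(c) < \infty$, some voter $i \in S$ has
\[
  \sum_{d \in W \cup \{c\}} u_i(d) \cdot \min\bigl(\sigma_S(d), \sigma_S(c)\bigr) > b/n.
\]
\end{definition}

The following is Theorem~3 of \citet{Sko26}. The proof of Theorem~\ref{thm:main} does not depend
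on it.

\begin{theorem}
For non-negative costs and non-negative additive utilities, every outcome $W$ of the Method of Equal
Shares satisfies strong EJR+ up to one project.
\end{theorem}

\begin{proof}
Fix $c$ and $S$, write $\sigma = \sigma_S$, and let
$T = \{d \in W \cup \{c\} : \sigma(d) \le \sigma(c)\}$. If $d \in T$ is unselected and every $j \in S$
has $b_j \ge \sigma(d)u_j(d)$, then by (P2) the rule continues at a price of at most $\sigma(d)$, as
these amounts sum to $\cost(d)$. Since $c \in T$ is never selected, there is a first moment at which
$b_i < \sigma(d^*)u_i(d^*)$ for some $i \in S$ and some unselected $d^* \in T$. Let $X$ be the set
selected by then. Every $d \in X$ has $\rho(d) \le \sigma(c)$. It also has $\rho(d) \le \sigma(d)$, by
the choice of the moment if $d \in T$, and because $\sigma(c) < \sigma(d)$ otherwise. By (P1),
\[
  b/n < p_i(X) + \sigma(d^*)u_i(d^*)
  \le \sum_{d \in X \cup \{d^*\}} u_i(d) \cdot \min\bigl(\sigma(d), \sigma(c)\bigr),
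\]
and $X \cup \{d^*\} \subseteq W \cup \{c\}$.
\end{proof}

\section{Conclusion}

We have proved that Equal Shares satisfies EJR up to one project, for non-negative costs and additive
utilities, by looking at one voter at one moment of the real run. The proof uses only that each voter
starts with at least $b/n$, and that the rule has properties (P1) and (P2). It therefore applies
unchanged to any sequential payment rule with these features, and to any completion of such a rule
that only adds projects.

\end{document}
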